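# Almost sure epi-convergence under quantized observations: arithmetic criteria and a lower bound for coprime grids

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal B_n$ be generated by an observation $b\in\mathbb R^d$, $d\ge2$, rounded to the grid $n^{-1}\mathbb Z^d$. We characterize arithmetically the sets $S\subset\mathbb N$ along which
$$g_n(\cdot,u)=\mathbb E\left[j(\boldsymbol\xi_n,u)\mid\mathcal B_n\right]$$
epi-converges almost surely for every $b$, every continuous $j$ convex in $u$, and every almost surely convergent $(\boldsymbol\xi_n)$ with dominated costs. A different arithmetic condition characterizes Doob's weak maximal inequality, uniformly in the law of $b$. If the elements of $S$ are pairwise coprime, the convergence forces the $k$-th one to be at least $\exp\exp(k^c)$ for large $k$ and some $c=c(S)>0$. No single $c$ works for all $S$.

## 1 Introduction

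When decisions may depend only on an observation $b$, a stochastic program is usually made computable by rounding $b$ to a grid. If $\mathcal B=\sigma(b)$ and $\mathcal B_n$ is generated by the rounding with mesh $1/n$, the problem of minimizing $\mathbb E[j(\boldsymbol\xi,\mathbf u)]$ over $\mathcal B$-measurable controls is replaced by
$$\min_{\mathbf u\ \mathcal B_n\text{-measurable}}\mathbb E\left[j(\boldsymbol\xi_n,\mathbf u)\right]. \tag{1}$$
Chancelier [5] gives sufficient conditions for the Mosco convergence of such problems. The key one, hypothesis (i) of his Proposition 9, concerns the conditional integrands $g_n=\mathbb E[j(\boldsymbol\xi_n,\cdot)\mid\mathcal B_n]$ and $g=\mathbb E[j(\boldsymbol\xi,\cdot)\mid\mathcal B]$:
$$\mathrm{ls}_e\,g_n(t,u)\le g(t,u)\quad\text{for almost every } t \text{ and every } u. \tag{H}$$
He verifies (H) in several cases with increasing σ-fields, and in one non-nested example, where a scalar observation is rounded with mesh $1/n$.

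We determine how far this example extends to vector observations. Let $n$ run through a set $S$. In every dimension $d\ge2$, the validity of (H) for all observations is an arithmetic property of $S$. Call a finite set $A$ *free* if any two of its elements have least common multiple greater than $\max A$. Call a free set of integers *strongly free* if no integer in $[1,\#A]$ equals $\sum_{n\in A}c_nn$ with $c_n\in\mathbb Z$ and $|c_n|n\le\max A$. We prove the following for $d\ge2$.

- Doob's weak maximal inequality holds along $S$, uniformly in the law of $b$, if and only if the free subsets of $S$ have bounded size.
- For $S\subset\mathbb N$, condition (H) holds for all observations and all admissible data (Section 2) if and only if the strongly free subsets of $S$ have bounded size. Otherwise, for a quadratic cost and a suitable observation, (H) fails and the optimal strategies diverge almost surely.
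- If $S$ consists of pairwise coprime integers and satisfies the second criterion, then $\#(S\cap[1,N])\le(\log\log N)^C$ for some $C$ and all large $N$. Arbitrarily large exponents $C$ are needed.

For instance, the resolutions $2^k$ satisfy both criteria, whereas the resolutions $2^k+1$ and the Fibonacci numbers satisfy neither. Our counterexamples limit hypothesis (H) and the almost sure convergence of solutions. They do not contradict Mosco convergence (Remark 2).

Convergence of the optimal values in (1) is studied in [4], using the convergence of σ-fields of [8]. Almost sure convergence of conditional expectations is classical for nested grids, for $d=1$, and for absolutely continuous laws. Its relation with covering properties is the subject of [6, 7]. Counterexamples for rectangles go back to [3, 11] and are adapted to tree-structured partitions in [9]. For uncentered balls and a Gaussian measure, the weak maximal inequality fails [14]. The geometric step of our proof adapts the techniques of this theory. Our contribution is the arithmetic: the two criteria and the growth bound. Free sets appear, for a different purpose, in [12].

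Section 2 fixes the notation. Section 3 reduces both questions to the existence of clusters of grid points. Subsections 4.1 and 4.2 turn this into the two arithmetic criteria, and Subsection 4.3 proves the lower bound and its sharpness. Subsection 4.4 contains the main theorems and some examples.

## 2 Definitions and notations

A *set of resolutions* is an infinite set $S\subset[1,\infty)$ with finitely many elements in each bounded interval. Resolutions need not be integers. Limits and suprema in $n$ are taken along $S$.

We put $G_n=n^{-1}\mathbb Z$. We write $\operatorname{lcm}(n,n')$ for the least positive element of $n\mathbb Z\cap n'\mathbb Z$, and set it to $+\infty$ if there is none. Free sets of real numbers are defined with this convention. We have
$$G_n+G_{n'}=G_{\operatorname{lcm}(n,n')}\ \text{ if }\operatorname{lcm}(n,n')<\infty,\qquad G_n+G_{n'}\text{ is dense otherwise.} \tag{2}$$
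Subsets of free sets are free, and subsets of strongly free sets are strongly free. The distance from $x\in\mathbb R$ to $\mathbb Z$ is $\|x\|$, and the maximum norm of a vector $a$ is $|a|$.

An *$n$-cell* is a product of $d$ intervals of the form $((k-1)/n,k/n]$, $k\in\mathbb Z$. Let $b$ be an $\mathbb R^d$-valued random variable on $(T,\mathcal F,\mu)$, with law $\nu$. The σ-field $\mathcal B_n$ is generated by the events $\{b\in C\}$, where $C$ is an $n$-cell. Let $\Pi_nf(y)$ be the $\nu$-mean of $f$ over the $n$-cell containing $y$, taken to be zero on null cells. If $\mathbb E[Z\mid\mathcal B]=f(b)$, then $\mathbb E[Z\mid\mathcal B_n]=\Pi_nf(b)$. By density of $C_c(\mathbb R^d)$, we always have $\Pi_nf\to f$ in $L^p(\nu)$ for $1\le p<\infty$. Thus $\mathcal B_n$ Kudo converges to $\mathcal B$.

**Definition 1** *$S$ is a* convergence set *in dimension $d$ if $\Pi_nf\to f$ $\nu$-almost everywhere, for every probability $\nu$ on $\mathbb R^d$ and every $f\in L^1(\nu)$. It satisfies the* maximal inequality *in dimension $d$ if there is a constant $c$ such that, for all $\nu$, $f$ and $\alpha>0$,*
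$$\alpha\,\nu\big(\sup_n|\Pi_nf|>\alpha\big)\le c\int|f|\,d\nu .$$

**Definition 2** *The data $(j,\boldsymbol\xi_n,\boldsymbol\xi)$ are* admissible *if $j:\mathbb R^l\times\mathbb R^m\to\mathbb R$ is continuous and convex in $u$, $\boldsymbol\xi_n\to\boldsymbol\xi$ almost surely, and $\sup_n|j(\boldsymbol\xi_n,u)|$ is integrable for each $u$.*

For admissible data we define $g_n$ and $g$ through regular conditional laws. They are almost surely finite convex functions of $u$. Recall that $\mathrm{ls}_e\,g_n(t,u)$ is the infimum of $\limsup g_n(t,u_n)$ over sequences $u_n\to u$.

We use the finite Ramsey theorem. We also use the general Chinese remainder theorem: a finite system $x\equiv x_a \pmod{m_a}$ is solvable if $\gcd(m_a,m_{a'})$ divides $x_a-x_{a'}$ for all $a\ne a'$.

## 3 Clusters

**Definition 3** *A* cluster *is a family $(r_n)_{n\in J}$ of pairwise distinct points $r_n\in G_n$, with $J\subset S$ finite, whose diameter is less than $1/\max J$. Its size is $\#J$, and any set containing $J$ is said to* carry *it. We denote by $\Sigma$ the closed set of those $x\in\mathbb R$ such that every neighborhood of $x$ contains clusters of arbitrarily large size.*

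Cutting an interval into $D$ equal parts shows that a cluster of size $Dk$ has a subcluster of size $k$ and diameter less than $1/(D\max J)$. We call this *shrinking*. We may also discard the boundedly many resolutions below any given number.

**Lemma 1** *(i) The index set of a cluster is free.*

*(ii) $q\Sigma\subset\Sigma$ for every nonzero integer $q$.*

*(iii) If $S\subset\mathbb N$, then either $\Sigma=\mathbb R$ or $\Sigma\subset G_q$ for some integer $q\ge1$.*

*Proof:* Since $0<|r_n-r_{n'}|<1/\max J$, (i) follows from (2). For (ii), shrink by the factor $|q|$ and multiply the points by $q$. In (iii), $\Sigma$ is $1$-periodic. If it contains an irrational number, or rationals with unbounded denominators, it is dense by (ii). □

**Lemma 2** *If $n_1<\dots<n_k<(1+k^{-2})n_1$, then every interval $[x,x+k^2/n_1)$ contains a cluster of size at least $k/2$ carried by these resolutions. Consequently:*

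*(i) a set carrying no cluster of size $\kappa+1$ has at most $B(\kappa)$ elements in any interval $[N,2N]$;*

*(ii) if $\sup_N\#(S\cap[N,2N])=\infty$, then $\Sigma=\mathbb R$.*

*Proof:* Two distinct common points of $G_{n_i}$ and $G_{n_{i'}}$ are at distance at least $1/|n_i-n_{i'}|>k^2/n_1$. So the interval contains fewer than $k^2$ points that belong to two of the grids. Cut it into $k^2$ half-open intervals of length $1/n_1$. One of them contains no such point, and it meets every grid. This gives $k$ distinct points with diameter less than $2/n_k$, and half of them form a cluster. Assertions (i) and (ii) follow by the pigeonhole principle. □

**Proposition 1** *Let $d\ge1$. If the sizes of clusters are bounded, $S$ satisfies the maximal inequality. If $\Sigma$ is countable, $S$ is a convergence set.*

*Proof:* Let $\kappa\ge1$ and $E=E_1\times\dots\times E_d$. Assume that each $E_s$ is either a point or a compact interval whose closed $1/N$-neighborhood contains no cluster of size $\kappa+1$. We claim that
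$$\alpha\,\nu\big(E\cap\{\sup_{n\ge N}|\Pi_nf|>\alpha\}\big)\le\kappa^{2d}\int|f|\,d\nu. \tag{3}$$
List, by nondecreasing resolution $n\ge N$, the cells $C$ that meet $E$ and satisfy $\int_C|f|\,d\nu>\alpha\nu(C)$. Keep a cell if it contains a point of $E$ that lies in no previously kept cell. The kept cells cover the set in (3). It therefore suffices to show that a point $z$ lies in at most $\kappa^{2d}$ of them.

Let $C_1,C_2,\dots$ be the kept cells containing $z$, in order. If $i<i'$, some point of $E$ lies in $C_{i'}\setminus C_i$. So, in a coordinate $s$ for which $E_s$ is not a point, the upper or the lower face moves strictly outward from $C_i$ to $C_{i'}$.

We use the labelling argument of [13]. For each of these at most $2d$ faces, label $C_i$ by the greatest length of a subsequence ending at $C_i$ along which that face moves strictly outward. If $n$ is the resolution of $C_i$, the successive positions of the face are distinct grid points in $[z_s,z_s+1/n)$, or in $[z_s-1/n,z_s)$. They form a cluster, so all labels lie in $\{1,\dots,\kappa\}$. Different cells have different label vectors, which proves (3).

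If the sizes of clusters are bounded, take $N=1$ and let $E$ increase to $\mathbb R^d$. If $\Sigma$ is countable, $\mathbb R^d$ is a countable union of such sets $E$, each with its own $\kappa$ and $N$. On each of them, (3) extends almost everywhere convergence from $C_c(\mathbb R^d)$ to $L^1(\nu)$. □

The converse uses the staircase configuration and the category argument that are familiar from differentiation by rectangles [3, 6, 11].

**Proposition 2** *Let $d\ge2$.*

*(i) If the sizes of clusters are unbounded, the maximal inequality fails.*

*(ii) If $\Sigma=\mathbb R$, there is a random pair $(b,\zeta)\in[0,1]^d\times\{0,1\}$ such that, almost surely, $\limsup\mathbb E[\zeta\mid\mathcal B_n]=1$ and $\liminf\mathbb E[\zeta\mid\mathcal B_n]=0$.*

*Proof:* Appending constant coordinates reduces the problem to $d=2$. Let $(r_n)_{n\in J}$ and $(r'_n)_{n\in J}$ be clusters whose points are in the same order, with $\#J\ge2$. Put
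$$C_n=(r_n,r_n+1/n]\times(r'_n-1/n,r'_n].$$
For small $\tau>0$, the point $z=(\max r_n+\tau,\min r'_n-\tau)$ is interior to all these cells. The point $z_n=(r_n+\tau,r'_n-\tau)$ is interior to $C_n$ and lies outside the closure of every other cell. We call this configuration a *staircase*.

(i) Take $r'_n=r_n$, let $\nu$ be uniform on $z$ and the $z_n$, and let $f=\mathbf 1_{\{z\}}$. Then $\sup_n\Pi_nf\ge1/2$ almost everywhere, while $\int f\,d\nu=1/(\#J+1)$.

(ii) Every nonempty open set $W\subset(0,1)^2$ contains staircases of any size with arbitrarily large resolutions. To see this, choose integers with $(q/D,q'/D)\in W$ and $1\le q,q'<D$. Take a cluster near $1/D$, shrunk by the factor $D$, and use the clusters $(qr_n)$ and $(q'r_n)$.

Consider the compact metrizable space of laws $P$ of $(b,\zeta)$ on $[0,1]^2\times\{0,1\}$. For $N\in\mathbb N$ and $\epsilon\in\{0,1\}$, let $O_{N,\epsilon}$ be the set of laws for which there are finitely many cells $C$, of resolutions at least $N$, with
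$$P\big(b\in\textstyle\bigcup C\big)>1-\frac1N,\qquad P(b\in C,\ \zeta=\epsilon)>\big(1-\frac1N\big)P(b\in C)\ \text{ for each } C.$$
If the boundaries of these cells are $P$-null, then $P$ is interior to $O_{N,\epsilon}$.

Such laws are dense. Start from a finite combination of atoms $(y,\zeta_y)$ with distinct $y\in(0,1)^2$. Place staircases of size $k$ in small disjoint neighborhoods of the points $y$. Move a small fraction $\theta$ of each atom to $(z,\epsilon)$, and share the rest equally among the points $(z_n,\zeta_y)$. The cells then have total probability one and null boundaries. In each of them the conditional probability of $\zeta=\epsilon$ is at least $\theta/(\theta+1/k)$, which exceeds $1-1/N$ for large $k$.

By Baire's theorem, some $P$ belongs to every $O_{N,\epsilon}$. Under this law, the event $\{\sup_{n\ge N}\mathbb E[\zeta\mid\mathcal B_n]>1-1/N\}$ has probability greater than $1-1/N$. Almost surely it therefore occurs for infinitely many $N$. The same holds for $1-\zeta$. □

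## 4 Propositions

It remains to decide, from the arithmetic of $S$, whether large clusters exist and where they lie. Below, *passing to a subset* of $A$ means keeping a subset whose size tends to infinity with $\#A$.

### 4.1 Criterion for the maximal inequality

Freeness only says that each pair of grids has two close but distinct points. We show that a large free set brings many grids close together at the same place.

**Proposition 3** *For each integer $\kappa\ge2$ there is $K$ such that every free set with at least $K$ elements carries a cluster of size $\kappa+1$.*

*Proof:* Let $A$ be a large free set that carries no such cluster. By Lemma 2(i), we may pass to a subset in which consecutive ratios are at least $\kappa+1$.

For $J\subset A$ and $N\in A$ with $N>\max J$, say that $J$ is *loose at $N$* if there are points $r_n\in G_n$, $n\in J$, not all equal, with diameter at most $1/N$. By Ramsey's theorem we may pass to a subset on which, for $2\le\#J\le\kappa^\kappa$, looseness depends only on $\#J$.

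*Case 1: all these sets are loose.* Let $N=\max A$. We show by induction on $i\le\kappa$ that every $J\subset A\setminus\{N\}$ with $\kappa^i$ elements contains $i+1$ resolutions having distinct grid points with diameter at most $i/N$. This is clear for $i=0$.

For $i\ge1$, take points $r_n$ witnessing that $J$ is loose. They take at most $\kappa$ values, since one resolution for each value gives a cluster. So some value $r$ is taken on a set $J'$ of $\kappa^{i-1}$ resolutions. There is also $n_0\in J\setminus J'$ with $0<|r_{n_0}-r|\le1/N$. By induction, $i$ resolutions of $J'$ have distinct points $x_n\in G_n$ with diameter at most $(i-1)/N$. Choose $q\in\mathbb Z$ such that
$$\max x_n<q(r_{n_0}-r)\le\max x_n+1/N .$$
The points $x_n+qr\in G_n$ and $qr_{n_0}\in G_{n_0}$ complete the induction.

For $i=\kappa$ we obtain a cluster of size $\kappa+1$, because $\kappa/N<1/\max J$. This is a contradiction.

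*Case 2: for some $h$ with $2\le h\le\kappa^\kappa$, no set of size $h$ is loose.* We first show that, for $\#J=h$, $N\in A$ with $N>\max J$, and distinct $n,n'\in J$,
$$\operatorname{lcm}(n,n')\le2N\prod_{v\in J\setminus\{n,n'\}}(N/v)^2. \tag{4}$$
Let $Q=\prod_v\lceil2N/v\rceil$, over the same $v$. Since $N/v\ge3$, we have $Q\le\prod_v(N/v)^2$. If (4) fails, (2) gives $r\in G_n$ and $r'\in G_{n'}$ with $0<|r-r'|\le1/(2NQ)$. Dirichlet's box principle gives an integer $q\in[1,Q]$ such that $qr$ is within $1/(2N)$ of every $G_v$. As $0<|qr-qr'|\le1/(2N)$, the set $J$ is loose at $N$. This contradiction proves (4).

Write $A=\{v_0>v_1>\dots>v_L\}$, $\rho_i=v_0/v_i$ and $\rho=\rho_h$. Apply (4) with $N=v_i$ and $J=\{v_{i+1},\dots,v_{i+h}\}$. Freeness gives $v_0<v_i(\rho_{i+h}/\rho_i)^{2h}$, that is,
$$\rho_{i+h}>\rho_i^{\,1+1/(2h)}. \tag{5}$$

Next let $n_0,\dots,n_\kappa$ be the $\kappa+1$ smallest elements of $A$. Apply (4) with $N=v_0$ and $J=\{v_1,\dots,v_{h-1},n_a\}$. It shows that the integer $\operatorname{lcm}(n_a,v_1)/v_1$ is at most $\rho^{2h}$. Hence the $n_a$ have a common multiple
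$$M=v_1\prod_{a=0}^\kappa\frac{\operatorname{lcm}(n_a,v_1)}{v_1}\le v_0\,\rho^{2h(\kappa+1)} .$$
By freeness, the integers $m_a=M/n_a$ satisfy
$$\gcd(m_a,m_{a'})=M/\operatorname{lcm}(n_a,n_{a'})<M/v_0\qquad(a\ne a').$$
In particular $M>v_0$, and the product $\Gamma$ of these greatest common divisors over all pairs is at most $\rho^{h\kappa(\kappa+1)^2}$.

The Chinese remainder theorem gives an integer $x$ with $x\equiv-a\Gamma\pmod{m_a}$ for all $a$. The points $(x+a\Gamma)/M\in G_{n_a}$ are distinct, and their diameter is
$$\kappa\Gamma/M\le\rho^{h(\kappa+1)^3}/v_0 .$$
By (5), if $L$ is large in terms of $\kappa$, this is less than $\rho_{L-\kappa}/v_0=1/\max_an_a$. We again have a cluster of size $\kappa+1$, a contradiction. □

### 4.2 Criterion for almost sure convergence

Large clusters may all accumulate at a discrete set, where they do not prevent convergence. Strong freeness is the condition that lets us move them. The next lemma is a quantitative form of Kronecker's theorem. Its proof follows the kernel method of Bohr and Jessen [2], with the Fejér–Korovkin kernel.

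**Lemma 3** *Let $A\subset\mathbb N$ be strongly free, $L=\max A$, $J\subset A$ nonempty, and let $q\in[1,\#A]$ be an integer. There is $x\in\mathbb R$ with $\|qx\|\ge1/6$ and $\operatorname{dist}(x,G_n)\le2\sqrt{\#J}/L$ for all $n\in J$.*

*Proof:* Put $H_n=\lfloor L/n\rfloor$ and
$$\Phi_n(x)=\sum_{c=0}^{H_n}\sin\frac{\pi(c+1)}{H_n+2}\,e^{2\pi icnx},\qquad\Phi=\prod_{n\in J}\Phi_n .$$
Let $X\in[0,1]$ have density proportional to $|\Phi|^2$. The frequencies of $|\Phi|^2$ are sums $\sum c_nn$ with $|c_n|n\le L$. By strong freeness, $\mathbb E\cos2\pi qX=0$. Hence $\cos2\pi qX\le1/2$, that is $\|qX\|\ge1/6$, with probability at least $1/3$.

The Fourier coefficients of every $\Phi_n$ are nonnegative. So are those of $\big(\cos2\pi nx-\cos\frac\pi{H_n+2}\big)\Phi_n(x)$, because all terms cancel except two positive boundary terms. Parseval's formula therefore gives $\mathbb E\cos2\pi nX\ge\cos\frac\pi{H_n+2}$. Since $8\|y\|^2\le1-\cos2\pi y$, we obtain
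$$\mathbb E\operatorname{dist}(X,G_n)^2\le\frac{\pi^2}{16\,n^2(H_n+2)^2}\le\frac1{L^2}.$$
Thus $\sum_{n\in J}\operatorname{dist}(X,G_n)^2\le4\,\#J/L^2$ with probability at least $3/4$. The two events intersect. □

**Proposition 4** *Let $S\subset\mathbb N$. Then $\Sigma=\mathbb R$ if and only if $S$ has strongly free subsets of arbitrarily large size.*

*Proof:* Assume $\Sigma=\mathbb R$ and fix $k$. By shrinking, the interval $(\frac1{4k},\frac1{2k})$ contains a cluster $(r_n)_{n\in J}$ of size $k$ and diameter less than $1/(4k^2\max J)$. The set $J$ is free by Lemma 1(i). Suppose that $e=\sum c_nn\in[1,k]$ with $|c_n|n\le\max J$, and let $r$ be a point of the cluster. Then $er$ is within $1/(4k)$ of the integer $\sum c_nnr_n$. This is impossible, since $\frac1{4k}<er<\frac12$. So $J$ is strongly free.

Conversely, assume $\Sigma\ne\mathbb R$. By Lemma 1(iii), $\Sigma\subset G_q$ for some $q$. Let $V=\{x:\|qx\|<1/20\}$. There is $\kappa$ such that every cluster of size at least $\kappa$ lies in $V$. Otherwise, by periodicity and compactness, larger and larger clusters would accumulate at a point of $\Sigma\setminus V$.

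Suppose that $S$ has strongly free subsets $A$ of arbitrarily large size, and put $L=\max A$. By Proposition 3 and shrinking, there is $K$, independent of $A$, such that the $K$ smallest elements of $A$ carry a cluster $(r_n)_{n\in J}$ of size $\kappa^2$ and diameter less than $1/(2\max J)$. Its points lie in $V$. By Lemma 2(ii), $L/\max J\to\infty$ as $\#A\to\infty$.

Lemma 3 gives a point $x$ and points $r'_n\in G_n$, $n\in J$, within $2\kappa/L$ of $x$. For $\#A$ large, the $r'_n$ have diameter less than $1/(2\max J)$ and satisfy $\|qr'_n\|>1/10$. Consequently both families $(r'_n)$ and $(r_n+r'_n)$ lie outside $V$ and have diameter less than $1/\max J$. Their differences $r_n$ take $\kappa^2$ values, so one of the two families takes at least $\kappa$ values. It contains a cluster of size $\kappa$ outside $V$, a contradiction. □

### 4.3 Lower bound for coprime resolutions

We now identify a pattern of sizes which turns freeness into strong freeness. Call a finite set of positive integers *$R$-tapered* if its consecutive ratios are at least $2$ and
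$$n'/n\ge(n''/n')^R\quad\text{whenever } n<n'<n'' \text{ belong to it.}$$
This property passes to subsets.

**Lemma 4** *Let $a^1,\dots,a^{r+1}$ be nonzero vectors of $\mathbb Z^r$ and let $\phi$ be a linear form. For some $s\le r$,*
$$|\phi(a^s)|\le r\,r!\;|a^s|\,\max_{t>s}|a^t|^{r-1}\,\max_{t>s}|\phi(a^t)| .$$

*Proof:* Take the largest $s$ for which $a^s,\dots,a^{r+1}$ are linearly dependent. Express $a^s$ in terms of the later vectors by Cramer's rule. The denominator is a nonzero integer, so each coefficient is at most $r!\,|a^s|\max_{t>s}|a^t|^{r-1}$ in absolute value. □

**Proposition 5** *For each $k\ge2$ there are $K$ and $R$ such that every free $R$-tapered set with at least $K$ elements has a strongly free subset with $k$ elements.*

*Proof:* Let $A$ be a large free $R$-tapered set with no such subset. We may assume $\min A>k$. For $J\subset A$ and $N\in A$ with $N>\max J$, say that $J$ *represents below $N$* if some integer in $[1,k]$ equals $\sum_{n\in J}c_nn$ with $c_n\in\mathbb Z$ and $|c_n|n\le N$.

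By Ramsey's theorem we may pass to a subset on which, for $\#J\le k$, this property depends only on $\#J$. It holds for $\#J=k$ and fails for $\#J=1$. Let $h\ge2$ be the least size for which it holds.

Write $A=\{v_0>v_1>\cdots\}$ and $\rho_i=v_0/v_i$. Then $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^R$. The letter $C$ denotes constants that depend only on $k$. We take $R$ so large that, for the finitely many such constants below,
$$C\rho_i^{\,C}<\rho_{i+1}\qquad(i\ge1). \tag{6}$$
For $i\ge h$, the set $\{v_1,\dots,v_{h-1},v_i\}$ represents below $v_0$, and $\{v_1,\dots,v_{h-1}\}$ does not. So there are integers with
$$c_iv_i=e_i+\sum_{j=1}^{h-1}c_{ij}v_j,\qquad 1\le|c_i|\le\rho_i,\quad1\le e_i\le k,\quad|c_{ij}|\le\rho_h. \tag{7}$$

*Step 1.* Call an index $i>h$ *exceptional* if $|c_i|v_i<v_{i-h-1}$. We show that at most $h(h+2)$ indices are exceptional.

Otherwise there are exceptional indices $i_1<\dots<i_{h+1}$ that are congruent modulo $h+2$. For $i=i_s$, put $a^s=(e_i,c_{i1},\dots,c_{i,h-1})\in\mathbb Z^h$. Let $\phi$ be the linear form with coefficients $(1,v_1,\dots,v_{h-1})$. By (7), $|\phi(a^s)|\ge v_{i_s}$, while $|\phi(a^t)|<v_{i_s+1}$ for $t>s$. Lemma 4 gives $v_{i_s}\le C\rho_h^Cv_{i_s+1}$ for some $s$, contradicting (6).

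*Step 2.* Let $\ell>h+1$ be such that the block $I=\{\ell+1,\dots,\ell+h\}$ contains no exceptional index. The set $\{v_i:i\in I\}$ represents below $v_\ell$, say
$$\sum_{i\in I}w_iv_i=e\in[1,k],\qquad|w_i|v_i\le v_\ell .$$
For $i\in I$ we have $|c_i|v_i\ge v_{\ell-1}$, and so $|w_i/c_i|\le\theta:=\rho_{\ell-1}/\rho_\ell$. Substituting (7) gives
$$\sum_{j=1}^{h-1}\Big(\sum_{i\in I}\frac{w_i}{c_i}c_{ij}\Big)v_j=e-\sum_{i\in I}\frac{w_i}{c_i}e_i .$$
By (6), $hk\theta\le1/2$ and $h\rho_h\theta\le1$. In particular the right-hand side lies in $[1/2,2k]$.

Multiply by $D=\prod_{i\in I}|c_i|\le\rho_{\ell+h}^h$ and put $\psi(a)=\sum_ja_jv_j$. We obtain a nonzero vector $a\in\mathbb Z^{h-1}$ with $|a|\le Dh\rho_h\theta$ and $D/2\le\psi(a)\le2kD$. Hence
$$\frac{\psi(a)}{|a|}\ge\frac{\rho_\ell}{2h\rho_h\rho_{\ell-1}},\qquad\max\big(|a|,\psi(a)\big)\le2k\rho_{\ell+h}^h. \tag{8}$$

*Step 3.* If $A$ is large, Step 1 provides $h$ such blocks, with $\ell_{s+1}+h<\ell_s$ for $1\le s<h$. Let $a^1,\dots,a^h$ be the corresponding vectors. Lemma 4 and the second inequality in (8) give an $s$ with $\psi(a^s)\le C\rho_{\ell_s-1}^C|a^s|$. The first inequality in (8) then yields $\rho_{\ell_s}\le C\rho_{\ell_s-1}^C$, which contradicts (6). □

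**Proposition 6** *Let $S\subset\mathbb N$ have pairwise coprime elements. If its strongly free subsets have bounded size, then $\#(S\cap[1,N])\le(\log\log N)^C$ for some $C$ and all large $N$.*

*Proof:* Choose $k\ge2$ such that no strongly free subset has $k$ elements, and take $K,R$ from Proposition 5. By Proposition 4 and Lemma 2(ii), $S$ has at most $B$ elements in each interval $[N,2N]$, for some $B$.

The set $S\cap[N,N^2]$ is free, by coprimality. Keep every $B$-th element, and let $X$ be the set of their logarithms to base $2$. It is a $1$-separated subset of an interval of length $\log_2N$.

Let $x_1=\min X$. The other points fall into at most $D=O(\log\log N)$ shells
$$(1+1/R)^i\le x-x_1<(1+1/R)^{i+1},\qquad i\ge0 .$$
Keep the most populated shell, let $x_2$ be its minimum, and repeat. Each step keeps at least a fraction $1/(2D)$ of the points, as long as two points remain.

If $\#X\ge(2D)^K$, we obtain $x_1<\dots<x_K$ such that $x''-x'\le(x'-x)/R$ whenever $x<x'<x''$ are among them. The corresponding resolutions form a free $R$-tapered set, contradicting Proposition 5. Thus $\#(S\cap[N,N^2])=O((\log\log N)^K)$. Finally, $[2,N]$ is covered by $O(\log\log N)$ intervals of the form $[M,M^2]$ with $M\le N$. □

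**Proposition 7** *For each $r\ge2$ there is a set $S_r$ of pairwise coprime integers such that:*

*(i) its strongly free subsets have at most $3^r$ elements;*

*(ii) $\#(S_r\cap[1,N])\ge(\log\log N)^{r-1}$ for all large $N$;*

*(iii) it has free subsets of arbitrarily large size.*

*Proof:* We define integers $a_1,a_2,\dots$ recursively. Let $M_t$ be the set of products of at most $r$ distinct terms among $a_1,\dots,a_t$, with $M_0=\{1\}$, and put
$$a_{t+1}=4\prod_{x\in M_t}\Big(x(x+1)\prod_{y\in M_t,\ y<x}(x-y)\Big),\qquad S_r=\{1+a_{i_1}\cdots a_{i_r}:i_1>\dots>i_r\}.$$
Consider two products $x,y$ with different index sets, and suppose that the largest index belonging to just one of them belongs to $y$. Then $4x$ divides $y$. In particular the products are distinct.

We check coprimality. Let $1+x<1+y$ be in $S_r$, and let $t$ be the largest index in $y$. If $t$ does not occur in $x$, then $x+1$ divides $a_t$, and hence $y$. If it does, then $y-x$ divides $a_t^2$, while $x+1$ is prime to $a_t$. In both cases $\gcd(x+1,y+1)=1$.

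(i) View the decreasing index lists as the leaves of a tree of depth $r$. Among more than $3^r$ leaves, four branch at the same node. They give elements $n_i=1+x_i$ with $x_i=zx'_i$, $1\le i\le4$, where $z$ is the product of the common initial factors and the largest indices $t_i$ of the $x'_i$ satisfy $t_1<t_2<t_3<t_4$.

Put $p=x_2/x_1$ and $q=x_3/x_2$. Since $x'_2(x'_2-x'_1)$ divides $a_{t_3}$, we have $q=w(p-1)$ for an integer $w$. From $pn_1-n_2=p-1$ and $qn_2-n_3=q-1$ we get
$$1=wp\,n_1-(w+q)\,n_2+n_3 .$$
Each term has absolute value at most $4x_3\le x_4$. So a set containing $n_1,\dots,n_4$ is not strongly free.

(ii) We have $\#M_t\le(t+1)^r$ and $\max M_t\le a_t^r$. Hence $\log\log a_{t+1}\le\log\log a_t+O(\log(t+1))$, and so $\log\log a_t=O(t\log t)$. On the other hand, $S_r$ has at least $\binom tr$ elements in $[1,a_{t+1}]$. This gives (ii).

(iii) The $\binom{t-1}{r-1}$ elements with largest index $t$ are pairwise coprime and lie in $[a_t,a_t^2]$. They form a free set. □

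### 4.4 Almost sure epi-convergence

The propositions now combine into the two main results. By the *quadratic problem* we mean $T=(-1,1)$ with the uniform law, $j(\xi,u)=(u-\xi)^2$, and $\boldsymbol\xi_n(t)=\boldsymbol\xi(t)=t$. These data fit the example of [5, Section 4.4], where the observation is $b(t)=|t|$.

**Theorem 1** *Let $d\ge2$.*

*(a) A set of resolutions $S$ satisfies the maximal inequality in dimension $d$ if and only if its free subsets have bounded size.*

*(b) For $S\subset\mathbb N$, the following are equivalent:*

1. *the strongly free subsets of $S$ have bounded size;*
2. *$S$ is a convergence set in dimension $d$;*
3. *for every $\mathbb R^d$-valued observation and all admissible data, $g_n(t,\cdot)\to g(t,\cdot)$ locally uniformly, and hence in the epigraphical sense, for almost every $t$;*
4. *(H) holds in the quadratic problem for every Borel map $b:T\to[0,1]^d$.*

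*When these conditions fail, $b$ can be chosen in the quadratic problem so that the optimal strategies of (1) satisfy $\limsup\mathbf u_n-\liminf\mathbf u_n=1$ almost surely.*

*Proof:* (a) By Lemma 1(i) and Proposition 3, free sets have bounded size exactly when clusters do. Apply Propositions 1 and 2(i).

(b) Condition 1 implies condition 2 by Proposition 4, Lemma 1(iii) and Proposition 1.

Assume condition 2. We use the argument of [1]. Fix $u$ and put $W_N=\sup_{n\ge N}|j(\boldsymbol\xi_n,u)-j(\boldsymbol\xi,u)|$. Applying condition 2 to $j(\boldsymbol\xi,u)$ and to $W_N$ gives
$$\limsup_n|g_n(\cdot,u)-g(\cdot,u)|\le\mathbb E[W_N\mid\mathcal B]\quad\text{almost surely.}$$
The right-hand side decreases to $0$ as $N\to\infty$. So, almost surely, $g_n\to g$ at all rational $u$. Finite convex functions that converge on a dense set converge locally uniformly [10, Theorem 10.8]. This proves condition 3, which clearly implies condition 4.

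Finally, suppose that condition 1 fails. Then $\Sigma=\mathbb R$. Take the law $P$ of $(b,\zeta)$ from Proposition 2(ii), and let $p=P(\zeta=1)\in(0,1)$. Split $T$ into $T_0=(-1,1-2p]$ and $T_1=(1-2p,1)$, and set $\zeta=\mathbf 1_{T_1}$. On $T_\epsilon$, let $b$ be a Borel function of the distance to the midpoint of $T_\epsilon$, with law $P(b\in\cdot\mid\zeta=\epsilon)$.

Then $(b,\zeta)$ has law $P$ and, by symmetry, $\mathbb E[\boldsymbol\xi\mid b,\zeta]=\zeta-p$. The optimal strategy is therefore
$$\mathbf u_n=\mathbb E[\boldsymbol\xi\mid\mathcal B_n]=\mathbb E[\zeta\mid\mathcal B_n]-p,$$
which has oscillation $1$ almost surely. With $\mathbf u_\infty=\mathbb E[\boldsymbol\xi\mid\mathcal B]$,
$$g_n(\cdot,u)-g(\cdot,u)\ge-2u(\mathbf u_n-\mathbf u_\infty)-1 .$$
For almost every $t$, the upper limit of the right-hand side is at least $1$ for $u=2$ or for $u=-2$. The functions $g_n(t,\cdot)$ are locally equi-Lipschitz, so $\mathrm{ls}_e\,g_n=\limsup g_n$. Thus (H) fails at almost every $t$. □

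**Theorem 2** *Let $d\ge2$ and let $S=\{n_1<n_2<\cdots\}$ consist of pairwise coprime positive integers.*

*(a) If $S$ is a convergence set, there is $c>0$ such that $n_k\ge\exp\exp(k^c)$ for all large $k$.*

*(b) $S$ satisfies the maximal inequality if and only if $\sup_N\#(S\cap[N,N^2])<\infty$.*

*Moreover, for every $c>0$ there is a convergence set of pairwise coprime integers with $n_k\le\exp\exp(k^c)$ for all large $k$, and which does not satisfy the maximal inequality.*

*Proof:* Assertion (a) follows from Theorem 1(b) and Proposition 6. The last assertion follows from Theorem 1 and Proposition 7, with $r-1>1/c$.

For (b), each set $S\cap[N,N^2]$ is free. Conversely, if $n<n'$ are the two smallest elements of a free set $A$, then $\max A<nn'$, so $A\setminus\{n\}\subset[n',n'^2]$. Apply Theorem 1(a). □

**Remark 1** Under condition 3 of Theorem 1(b), suppose that $g(t,\cdot)$ has a unique minimizer for almost every $t$. By convexity and local uniform convergence, the minimizers of $g_n(t,\cdot)$ converge to it almost surely. So the same criterion governs the almost sure convergence of optimal strategies.

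**Remark 2** In the quadratic problem, the functionals $F_n$ of [5] Mosco converge in $L^2$ for every $b$ and every $S$. Indeed $F_n\ge F_\infty$, the functional $F_\infty$ is weakly lower semicontinuous, and $\mathbb E[\mathbf u\mid\mathcal B_n]$ is a recovery sequence for any $\mathcal B$-measurable $\mathbf u\in L^2$. When the criterion fails, this convergence cannot in general be obtained through (H), nor strengthened to almost sure convergence of the solutions.

We close with two families of examples, in dimension $d\ge2$. The set $S=\mathbb N$ used in [5] is already excluded by Lemma 2(ii).

*Integer sequences of exponential growth.* Suppose that $n_{k+1}/n_k\to\beta\in(1,\infty)$ and that $\gcd(n_k,n_{k+s})=o(n_k)$ for each fixed $s\ge1$. Given $K$ and an integer $R$, choose an integer $s$ with $\beta^s>2$ and put $s_i=s(R+2)^i$. For large $k$, the set $\{n_{k-s_i}:1\le i\le K\}$ is $R$-tapered. It is also free, because the ratios of its elements stay bounded while $\operatorname{lcm}(n,n')/n\to\infty$ for each pair. By Proposition 5 and Theorem 1(b), $\{n_k\}$ is not a convergence set. This applies to $n_k=2^k+1$, where the greatest common divisor divides $2^s-1$, and to the Fibonacci numbers, where it divides the $s$-th one.

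*Geometric meshes.* For real $\beta>1$, the set $S=\{\beta^k:k\ge0\}$ is a convergence set if and only if $\beta^r$ is an integer for some integer $r\ge1$. In that case free sets have at most $r$ elements, and Lemma 1(i) and Proposition 1 apply.

Otherwise there are large free sets. If no positive power of $\beta$ is rational, every finite subset is free. If $\gamma=\beta^r=p/q$ in lowest terms with $q\ge2$, choose integers $0<s_1<\dots<s_k$ with $q^{s_{i+1}}>p^{s_i}$. The numbers $\gamma^{s_k-s_i}$ form a free set, since for $i<i'$ their least common multiple is $\gamma^{s_k}q^{s_{i'}}/p^{s_i}>\gamma^{s_k}$.

Proposition 3 now gives arbitrarily large clusters, from which we discard any point at $0$. Fix $\varepsilon\in(0,1]$. After a reflection, multiply the points by a power of $\beta$, and divide the resolutions by the same power, so that the point of the smallest resolution falls in $[\varepsilon/\beta,\varepsilon]$. This point is nonzero and at most $1$, so the new resolutions are at least $1$ and still belong to $S$. Hence $\Sigma$ meets $[\varepsilon/\beta,\varepsilon]$ for every $\varepsilon$. By Lemma 1(ii), $\Sigma=\mathbb R$, and Proposition 2(ii) applies. Thus refining the grid by the factor $\sqrt2$ at each step guarantees almost sure convergence, whereas refining it by the factor $3/2$ does not.
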